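\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\z}{{\bf z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\prf}[1]{\par\medskip\noindent{\it #1}\ }

\title{Steering several solutions of a nonlinear Fokker-Planck equation via one input with nonlocal action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nondegenerate Fokker-Planck equation in $\R^d$, $d\geq 3$, with positive mobility is driven by a time-independent input with nonlocal action. The same input has to serve $n$ initial densities, and no bound is prescribed for its size or support. Every submodular set function is shown to give a Lyapunov functional for the $n$ solutions. If the ratio of mobility to diffusivity depends on the density, the resulting inequalities characterize the $n$-tuples of laws which can be approached narrowly at a prescribed time. For $n=2$ they reduce to the $L^1$ contraction. For $n=4$ one of them does not follow from the comparison principle and the conservation of mass. For the linear equation the answer is Blackwell's order instead. For the remaining nonlinear equations the submodular characterization is obtained only with inputs which are piecewise constant in time.
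\end{abstract}

\section{Formulation of the problem}

Let $T>0$, $d\geq 3$ and $n\geq 2$. Given probability measures $\mu^1,\dots,\mu^n$ on $\R^d$, we study the following problem:
$$\mbox{Find inputs }\zeta_m\in{\cal M}_\infty\mbox{ such that }\rho^{\zeta_m,k}(T)\longrightarrow\mu^k\mbox{ narrowly, for all }k=1,\dots,n.\leqno({\bf P})$$
Here $\rho^{\zeta,k}$ is the mild solution to
\begin{equation}\label{fp}
\frac{\partial\rho}{\partial t}=\Delta\beta(\rho)+\nabla\cdot\big(b(\rho)\rho\,\nabla V^\zeta\big)\quad\mbox{in }(0,T)\times\R^d,\qquad\rho(0)=\rho_0^k,
\end{equation}
and $V^\zeta={\cal G}_R*\zeta$. The kernel ${\cal G}_R\in C^2(\R^d)$ is fixed, positive for $|x|<R$ and zero elsewhere. The set ${\cal M}_\infty$ consists of all nonnegative $\zeta\in L^\infty(\R^d)$ with compact support.

This is the controlled equation of Ani\c{t}a \cite{A}, where $\zeta$ is the density of an immobile population which repels the population $\rho$. Our ${\cal M}_\infty$ is the union of the control sets used there. An immobile repeller may have to be installed before the initial density is known. Problem $(P)$ asks what one installation can achieve in $n$ different scenarios. The $L^1$ contraction property on which \cite{A} relies is an obvious obstruction, and we look for all the others.

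We work under the following hypotheses. The first two are those of \cite{A}, except that $b$ has to be strictly positive.
\begin{itemize}
\item[{\bf (H1)}] $\beta(r)=\Psi(r)r$ with $\Psi\in C^2(\R)$, and $0<\gamma_0\leq\beta'\leq\gamma_1$.
\item[{\bf (H2)}] $b\in C^1(\R)$ is bounded, $b>0$ on $[0,\infty)$, and $b^*(r)=b(r)r$ satisfies $|(b^*)'|\leq\alpha\beta'$.
\item[{\bf (H3)}] $\rho_0=(\rho_0^1,\dots,\rho_0^n)$ consists of pairwise distinct probability densities.
\end{itemize}

Let $f$ be a real function on the subsets of $\{1,\dots,n\}$, always with $f(\emptyset)=0$. It is {\it submodular} if $f(S\cup S')+f(S\cap S')\leq f(S)+f(S')$ for all $S,S'$. Its Lov\'asz extension is defined on each {\it chamber} $\{z^{k_1}\geq\dots\geq z^{k_n}\}$ of $\R^n$ by
$$\hat f(z)=\sum_{l=1}^nz^{k_l}\big[f(\{k_1,\dots,k_l\})-f(\{k_1,\dots,k_{l-1}\})\big].$$
For $z\geq0$ this equals $\int_0^\infty f(\{k;\ z^k>r\})dr$. If $f$ is submodular, then $\hat f$ is sublinear, that is, convex and positively homogeneous \cite{L}.

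For a sublinear $\Phi:\R^n\to\R$ and $\mu=(\mu^1,\dots,\mu^n)$ put ${\cal E}_\Phi(\mu)=\int\Phi(d\mu/d\bar\mu)\,d\bar\mu$, where $\bar\mu=\sum_k\mu^k$. We compare four sets of $n$-tuples of probability measures:
\begin{itemize}
\item ${\cal R}$, the set of those $\mu$ for which $(P)$ is solvable;
\item ${\cal R}_{pc}$, defined likewise for inputs which switch finitely many times between elements of ${\cal M}_\infty$;
\item ${\cal S}=\{\mu;\ {\cal E}_{\hat f}(\mu)\leq{\cal E}_{\hat f}(\rho_0)$ for every submodular $f\}$;
\item ${\cal B}=\{\mu;\ {\cal E}_\Phi(\mu)\leq{\cal E}_\Phi(\rho_0)$ for every sublinear $\Phi\}$.
\end{itemize}
The submodular functions form a polyhedral cone, so finitely many inequalities define ${\cal S}$. The inequalities defining ${\cal B}$ express Blackwell's order \cite{B}.

The main result (Theorem 5.1) states that ${\cal R}={\cal S}$ if $b/\Psi$ is not constant on $[0,\infty)$, whereas ${\cal R}={\cal B}$ for the linear equation. Thus an arbitrarily weak dependence of $b/\Psi$ on the density produces the set ${\cal S}$, which does not depend on $\beta$, $b$, $T$ or the kernel.

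For optimal control with nonlocal action see \cite{A,AD}, and for the controllability of one solution of a linear Fokker-Planck equation see \cite{DL,EKB}. The closest simultaneous result that we know is due to Geshkovski, Rigollet and Ruiz-Balet \cite{GRR}. They match finitely many measures by time-dependent controls, for a continuity equation whose velocity depends nonlocally on the measure. That dependence allows them to separate overlapping measures completely, which is impossible for (\ref{fp}). We know of no earlier description of the simultaneously reachable set of a nonlinear diffusion.

Section 2 establishes the submodular inequalities. Section 3 shows that (\ref{fp}) can imitate a class of compartmental systems, and section 4 studies the operations which these systems perform. Problem $(P)$ is treated in section 5. Section 6 gives examples and describes what is left open. The letter $C$ denotes various positive constants, and $\one_S$ is the indicator of $S$.

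\section{The nonlinear Fokker-Planck equation and its submodular Lyapunov functionals}

The operator $A^\zeta y=-\Delta\beta(y)-\nabla\cdot(b^*(y)\nabla V^\zeta)$, with domain $\{y\in L^1;\ A^\zeta y\in L^1\}$, is densely defined and m-accretive in $L^1(\R^d)$ (see \cite[section 2]{A}). It generates a semigroup of contractions
$$e^{-tA^\zeta}=\lim_{p\to\infty}\Big(I+\frac tpA^\zeta\Big)^{-p},$$
and $\rho^{\zeta,k}(t)=e^{-tA^\zeta}\rho_0^k$. We shall use the Crandall-Liggett estimate \cite{CL}
\begin{equation}\label{cl}
\Big\|e^{-tA^\zeta}y-\Big(I+\frac tpA^\zeta\Big)^{-p}y\Big\|_{L^1}\leq\frac{2t}{\sqrt p}\|A^\zeta y\|_{L^1},\qquad y\in D(A^\zeta).
\end{equation}

Put $\kappa=b^*\circ\beta^{-1}$. Then $\kappa\in C^1$, $|\kappa'|\leq\alpha$, and $s/C\leq\kappa(s)\leq\alpha s$ on each bounded subset of $[0,\infty)$. On $[0,\infty)$, the ratio $b/\Psi$ is constant if and only if $\kappa$ is linear. The function $\eta(w)=\int_1^wds/\kappa(s)$ maps $(0,\infty)$ onto $\R$, and we set $\eta(0)=-\infty$.

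With $w=\beta(y)$, a backward Euler step on an open set $\Omega$ reads
\begin{equation}\label{weak}
\int_\Omega y\varphi\,dx+h\int_\Omega(\nabla w+\kappa(w)\nabla V)\cdot\nabla\varphi\,dx=\int_\Omega g\varphi\,dx,\qquad\forall\varphi\in H^1(\Omega).
\end{equation}

\head{Lemma 2.1.}{\it Let $h>0$, $0\leq g\in L^1\cap L^\infty$ and $y=(I+hA^\zeta)^{-1}g$. Then $y\geq0$, $\int y=\int g$, $w\in H^1\cap L^\infty$, and (\ref{weak}) holds with $\Omega=\R^d$, $V=V^\zeta$. If $\eta(\beta(g))+V\leq C_0$, then $\eta(w)+V\leq C_0$.}

\prf{Proof.}We have $w-\Delta w=w+(g-y)/h+\nabla\cdot(\kappa(w)\nabla V)$. The Bessel kernel and its gradient belong to $L^q$ for $1\leq q<d/(d-1)$. Starting from $w\in L^1$, finitely many applications of Young's inequality give $w\in L^\infty$. The right-hand side is then in $H^{-1}$, so $w\in H^1$ and (\ref{weak}) holds. Testing with cutoff functions gives $\int y=\int g$.

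The function $\bar w=\eta^{-1}(C_0-V)$ satisfies $\nabla\bar w+\kappa(\bar w)\nabla V=0$. The choice $\varphi=\min\{(w-\bar w)^+/\delta,1\}$ therefore yields
$$\int(y-g)\varphi\,dx\leq h\alpha\int_{\{0<w-\bar w<\delta\}}|\nabla V|\,|\nabla(w-\bar w)|\,dx\longrightarrow0\quad\mbox{as }\delta\to0.$$
Since $y>g$ on $\{w>\bar w\}$, this set is negligible. In the same way $\varphi=\min\{w^-/\delta,1\}$ gives $y\geq0$.

\medskip
The next lemma is proved at the end of the section.

\head{Lemma 2.2.}{\it Let $\nabla V\in L^2(\Omega)\cap L^\infty(\Omega)$. For $k=1,\dots,n$ let $y^k,g^k\in L^1(\Omega)\cap L^2(\Omega)$ satisfy $w^k=\beta(y^k)\in H^1(\Omega)$, $\int_\Omega y^k=\int_\Omega g^k$ and (\ref{weak}). Then, for every submodular $f$,}
$$\int_\Omega\hat f(y^1,\dots,y^n)dx\leq\int_\Omega\hat f(g^1,\dots,g^n)dx.$$

\head{Theorem 2.3.}{\it For every $\zeta\in{\cal M}_\infty$ and every submodular $f$, the function
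$$t\longmapsto\int_{\R^d}\hat f(\rho^{\zeta,1}(t),\dots,\rho^{\zeta,n}(t))dx$$
is nonincreasing. This holds for arbitrary nonnegative initial data in $L^1$.}

\prf{Proof.}For bounded data apply Lemmas 2.1 and 2.2 at each step of the backward Euler scheme. Since $\hat f$ is Lipschitz and $\hat f(0)=0$, the functional is continuous in $L^1$. We may thus let $h\to0$, and then approximate general data by bounded ones.

\prf{Proof of Lemma 2.2.}We adapt the classical proof of the $L^1$ contraction. Let $\Phi_\delta$ be the mollification of $\hat f$ at scale $\delta$. The function $\hat f$ is convex and is linear on each chamber. Its gradient therefore jumps only across the hyperplanes $z^k=z^l$, and in the normal direction. Consequently
$$D^2\Phi_\delta(z)(\xi,\xi')=\sum_{k<l}a_{kl}(z)(\xi^k-\xi^l)(\xi'^k-\xi'^l),\qquad0\leq a_{kl}(z)\leq\frac C\delta\one_{\{|z^k-z^l|\leq2\delta\}}.$$
Write $y,g,w$ for the corresponding vectors. Test the $k$-th equation with $\partial_k\Phi_\delta(w)-\partial_k\Phi_\delta(0)$ and sum over $k$. The constants disappear because the masses agree. With $w^{kl}=w^k-w^l$ we obtain
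\begin{align*}
\int_\Omega(y-g)\cdot\nabla\Phi_\delta(w)dx
&=-h\sum_{k<l}\int_\Omega a_{kl}(w)\Big[|\nabla w^{kl}|^2+(\kappa(w^k)-\kappa(w^l))\nabla V\cdot\nabla w^{kl}\Big]dx\\
&\leq Ch\sum_{k<l}\int_{\{0<|w^{kl}|\leq2\delta\}}|\nabla V|\,|\nabla w^{kl}|\,dx\longrightarrow0.
\end{align*}
For fixed $z$ and small $\delta$, the vector $\nabla\Phi_\delta(z)$ does not depend on $\delta$. It is a convex combination of the gradients of $\hat f$ on the chambers containing $z$. Since $\beta$ is strictly increasing, $y(x)$ and $w(x)$ lie in the same chambers. Hence $\nabla\Phi_\delta(w(x))$ converges boundedly to some $\xi(x)\in\partial\hat f(y(x))$. It remains to integrate $\hat f(y)-\hat f(g)\leq\xi\cdot(y-g)$.

\section{A compartmental system and its relationship to the Fokker-Planck equation}

Let $\ell>0$ and $a\in C_c^\infty(0,\ell)$. For $j\geq0$ put $\Lambda(j)=u(0)$, where
\begin{equation}\label{edge}
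u'=a\,\kappa(u)-j\quad\mbox{on }[0,\ell],\qquad u(\ell)=0.
\end{equation}
This describes a steady flux $j$ through a channel with an absorbing end. We have $\Lambda(0)=0$, and
$$\Lambda'(j)=\int_0^\ell\exp\Big(-\int_0^sa\kappa'(u)\Big)ds$$
lies between two positive constants. We call $J=\Lambda^{-1}\in C^1([0,\infty))$ a {\it flux law}. The choice $a=0$ gives $J(w)=w/\ell$. If $\lambda>0$, the data $\ell/\lambda$ and $\lambda a(\lambda\,\cdot)$ give the flux law $\lambda J$.

\head{Lemma 3.1.}{\it If $b/\Psi$ is not constant on $[0,\infty)$, then some flux law is not linear.}

\prf{Proof.}Take $\ell=1$ and replace $a$ by $\theta a$. The derivative of $\Lambda(j)$ at $\theta=0$ is $-\int_0^1a(s)\kappa(j(1-s))ds$. If it were linear in $j$ for every $a$, we would have $\kappa(j\sigma)=j\kappa(\sigma)$ for $0<\sigma<1$ and $j\geq0$. Then $\kappa$ would be linear.

\medskip
A {\it network} has vertices $1,\dots,N$ with volumes $v_i>0$, and finitely many edges. Each edge $e$ goes from a vertex $e^-$ to a vertex $e^+>e^-$ and has a flux law $J_e$, with data $\ell_e,a_e$. The masses $z\in\R_+^N$ evolve according to
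\begin{equation}\label{ode}
\dot z_i=X_i(z):=\sum_{e^+=i}J_e\big(\beta(z_{e^-}/v_{e^-})\big)-\sum_{e^-=i}J_e\big(\beta(z_i/v_i)\big).
\end{equation}
The field $X$ is Lipschitz. The system conserves the total mass, and positive data remain positive.

Let $Q_1,\dots,Q_N$ be any disjoint open cubes with $|Q_i|>v_i$. Divide $Q_i$ into $m^d$ equal cubes, and shrink each about its center to a {\it cell} of volume $v_i/m^d$. Let $\iota_mz$ be the function equal to $z_i/v_i$ on the cells in $Q_i$ and to zero outside the cells. Thus $\|\iota_mz\|_{L^1}=\sum_i|z_i|$.

\head{Theorem 3.2.}{\it For any $T>0$ and any nonnegative solutions $z^1,\dots,z^n$ to (\ref{ode}) there are $\zeta_m\in{\cal M}_\infty$ such that}
$$\big\|e^{-TA^{\zeta_m}}\iota_mz^k(0)-\iota_mz^k(T)\big\|_{L^1}\longrightarrow0\quad\mbox{as }m\to\infty,\qquad k=1,\dots,n.$$

The reduction of a diffusion in domains joined by thin channels to finitely many equations goes back to works such as \cite{HV}. Thin fibers were used in \cite{CS} to create prescribed long-range connections in dimension three. Here the channels must be produced by the input, and they must act within a fixed time.

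A {\it container} is a bounded Lipschitz open set $\Omega$ together with a function $V\in C^\infty(\R^d)$. A pair $y,g\in L^\infty(\Omega)$ is {\it admissible} if ${\rm ess\,inf}\,y>0$, $w=\beta(y)\in H^1(\Omega)$ and
\begin{equation}\label{adm}
\int_\Omega(\nabla w+\kappa(w)\nabla V)\cdot\nabla\varphi\,dx=\int_\Omega g\varphi\,dx,\qquad\forall\varphi\in H^1(\Omega).
\end{equation}
Both $y$ and $g$ are extended by zero. We first deduce the theorem from two lemmas.

\head{Lemma 3.3.}{\it For each container there is a sequence $\zeta_K\in{\cal M}_\infty$ such that every admissible pair is a limit in $L^1(\R^d)^2$ of pairs $(y_K,A^{\zeta_K}y_K)$, with $y_K\in D(A^{\zeta_K})$.}

\head{Lemma 3.4.}{\it There are containers $(\Omega_m,V_m)$ with the following property. For every $z\in(0,\infty)^N$ and all large $m$ there is an admissible pair $(y_m,g_m)$, and}
$$\|y_m-\iota_mz\|_{L^1}+\|g_m+\iota_mX(z)\|_{L^1}\longrightarrow0.$$

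\prf{Proof of Theorem 3.2.}By the contraction property and the continuous dependence for (\ref{ode}), we may assume that all $z^k$ are positive. Fix $h=T/p\leq1$. For every large $m$ the two lemmas provide one input $\zeta$ and elements $y_l^k\in D(A^\zeta)$, $0\leq l\leq p$, with
$$\|y_l^k-\iota_mz^k(lh)\|_{L^1}+\|A^\zeta y_l^k+\iota_mX(z^k(lh))\|_{L^1}\leq h^2.$$
Since $\dot z^k$ is Lipschitz, $\|y_l^k+hA^\zeta y_l^k-y_{l-1}^k\|_{L^1}\leq Ch^2$. The resolvent is a contraction, and so
$$\|y_p^k-(I+hA^\zeta)^{-p}y_0^k\|_{L^1}\leq Ch.$$
Moreover $\|A^\zeta y_0^k\|_{L^1}\leq C$. By (\ref{cl}) the error in the theorem is at most $C\sqrt h$, with $C$ independent of $h$ and $m$. Let $h\to0$ slowly as $m\to\infty$.

\prf{Proof of Lemma 3.3.}Take a smooth $W\geq0$ which vanishes exactly on $\overline\Omega$. Take open balls $B_1\supset\overline B_0$, $B_0\supset\overline\Omega$, and $\chi\in C_c^\infty(B_1)$ equal to $1$ on $B_0$.

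The Fourier transform of ${\cal G}_R$ is bounded, analytic and not identically zero. Hence the functions ${\cal G}_R*\theta$, $\theta\in C_c^\infty$, are dense in every $H^s(\R^d)$. Adding to $\theta$ a large constant on a large ball makes it nonnegative, and changes ${\cal G}_R*\theta$ on $B_1$ only by a constant. Thus there are $\zeta_K\in{\cal M}_\infty$ and $V_K=V^{\zeta_K}-{\rm const}$ with
$$\|V_K-V-KW\|_{C^1(\overline B_1)}\leq1/K.$$

Let $(y,g)$ be admissible, and fix $h>0$ so small that $\tilde g=y+hg\geq0$. Put
$$y_K=(I+hA^{\zeta_K})^{-1}\tilde g,\qquad w_K=\beta(y_K),\qquad F_K=\nabla w_K+\kappa(w_K)\nabla V_K.$$
Since $A^{\zeta_K}y_K=(\tilde g-y_K)/h$, it suffices to prove that $y_K\to y$ in $L^1(\R^d)$.

As $\tilde g$ vanishes outside $\Omega$, Lemma 2.1 gives $\eta(w_K)+V_K\leq C$, uniformly in $K$. We have $|\eta(s)|\leq C(1+|\log s|)$ for bounded $s>0$, and therefore
\begin{equation}\label{wall}
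0\leq w_K\leq Ce^{-KW/C}\quad\mbox{on }B_1.
\end{equation}
For $0<\delta<1$ let
$$\phi=V_K+\int_1^{w_K}\frac{ds}{\kappa(s)+\delta},\qquad\mbox{so that}\qquad\nabla\phi=\frac{F_K+\delta\nabla V_K}{\kappa(w_K)+\delta}.$$
By (\ref{wall}) we have $w_K(1+\phi^2)\leq C$ on $B_1$ and $\phi\leq C$ on $\Omega$, uniformly in $K$ and $\delta$. In particular $\int(\tilde g-y_K)\chi^2\phi\leq C$. The test function $\chi^2\phi$ and Young's inequality give
$$\int\frac{\chi^2|F_K|^2}{\kappa(w_K)+\delta}dx\leq C+C\int_{B_1}\big[(\kappa(w_K)+\delta)\phi^2+\delta|\nabla V_K|^2\big]dx.$$
Since $|\phi|\leq|V_K|+C(1+|\log\delta|)$, the upper limit of the right-hand side as $\delta\to0$ is bounded independently of $K$. It follows that
$$\|F_K\|_{L^2(B_0)}\leq C,\qquad\int_{B_0\setminus\Omega}|F_K|dx\leq C\Big(\int_{B_0\setminus\Omega}w_Kdx\Big)^{1/2}\longrightarrow0.$$

So $w_K$ is bounded in $H^1(\Omega)$ and relatively compact in $L^2(\Omega)$. Pass to the limit with test functions in $C_c^\infty(B_0)$, whose restrictions are dense in $H^1(\Omega)$. Every limit point of $y_K$ solves (\ref{weak}) on $\Omega$ with right-hand side $\tilde g$, and so does $y$. By Lemma 2.2 with $\hat f(z)=|z^1-z^2|$ they coincide. Hence $y_K\to y$ in $L^1(\Omega)$. Finally, $y_K\geq0$ and $\int_{\R^d}y_K=\int\tilde g=\int_\Omega y$, so the convergence holds in $L^1(\R^d)$.

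\prf{Proof of Lemma 3.4.}We dilate space by the factor $m$. The cells become translates of fixed cubes of volumes $v_i$. The right-hand side of (\ref{adm}) acquires the factor $\eps=m^{-2}$, and the $L^1$ norms acquire the factor $m^{-d}$. Arrange the cells in $m^d$ families, each containing one cell $D_i$ for every vertex $i$. It is enough to obtain an error $o(1)$ for each family. All the estimates below are uniform with respect to the family.

\medskip
{\it Step 1. The tubes.} For each edge choose a {\it port} $p_e^\pm$ in the interior of a face of $D_{e^\pm}$. The ports are distinct, and their positions on the cells depend neither on $m$ nor on the family. Fix $r>0$ such that the sets $B(p_e^\pm;2r)\cap D_{e^\pm}$ are disjoint half-balls.

The complement of the closed cells is connected, and $d\geq3$. So all the pairs $p_e^-,p_e^+$ of all the families can be joined outside the cells by disjoint smooth simple arcs, normal to the faces at their ends. Thicken the arcs into tubes with disjoint closures and volumes at most $\sigma$, each attached smoothly to its two faces within distance $\sigma$ of the ports. Let $\Omega_m$ consist of the cells and the tubes.

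Let $E_e$ be the tube of $e$ together with the two half-balls of radius $r$, and let $\Sigma_e^\pm\subset D_{e^\pm}$ be their hemispheres. Let $H_e$ be harmonic in $E_e$, equal to $0$ on $\Sigma_e^-$ and to a constant $L_e/\eps$ on $\Sigma_e^+$, with zero normal derivative elsewhere. Choose $L_e>0$ so that the total flux is one. The measures $\nu_e^\pm$ with surface density $|\nabla H_e|$ on $\Sigma_e^\pm$ then have mass one, and
\begin{equation}\label{green}
\int_{E_e}\nabla H_e\cdot\nabla\varphi\,dx=\int\varphi\,d\nu_e^+-\int\varphi\,d\nu_e^-.
\end{equation}

Even reflection in the face makes $H_e$ a nonnegative harmonic function in the shell $\sigma<|x-p_e^-|<r$, which vanishes on the outer sphere. Its flux is known, so its mean on the sphere of radius $s$ is $c_d(s^{2-d}-r^{2-d})$, with $c_d>0$ depending only on $d$. Harnack's inequality, the maximum principle and the boundary gradient estimate give
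\begin{equation}\label{harnack}
0\leq H_e\leq C|x-p_e^-|^{2-d}\quad(x\in D_{e^-},\ 2\sigma\leq|x-p_e^-|\leq r),\qquad|\nabla H_e|\leq C\mbox{ on }\Sigma_e^-.
\end{equation}
The constant does not depend on the tube. The same holds for $L_e/\eps-H_e$ near $p_e^+$. By these reflections and elliptic regularity, $H_e$ is smooth on $\overline E_e$.

The formula for the means also shows that $L_e/\eps\geq c_d(\sigma^{2-d}-r^{2-d})$. Put $r_m=m^{-1/(d-2)}$, and take $\sigma\leq r_m/2$ so small that $L_e\geq\ell_e+4$ for all edges.

\medskip
{\it Step 2. The potential.} If $Z=Z_m$ is large enough, there are smooth functions $\tilde a_e$ on $[0,L_e]$ with integral $Z(e^+-e^-)$ such that
$$\begin{array}{ll}
\tilde a_e=a_e\ \mbox{ on }[0,\ell_e],&\tilde a_e\geq0\ \mbox{ on }[\ell_e,L_e],\\[1mm]
\tilde a_e\geq m\ \mbox{ on }[\ell_e+1/m,L_e-2],\quad&\tilde a_e=0\ \mbox{ on }[L_e-1,L_e].
\end{array}$$
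Set
$$V_m=-Ze^--\int_0^{\eps H_e}\tilde a_e(s)ds\quad\mbox{on }E_e,\qquad V_m=-Zi\quad\mbox{on the rest of }D_i.$$
This function is constant near each hemisphere. It is therefore smooth on $\overline\Omega_m$, and it extends smoothly to $\R^d$. Note that $\eps r_m^{2-d}=1/m$. By (\ref{harnack}), for large $m$ we have $\nabla V_m=0$ at all points of a cell which are at distance at least $r_m$ from its ports.

\medskip
{\it Step 3. Exact steady states in the tubes.} Put $w_i=\beta(z_i/v_i)>0$ and fix $\bar j>\max_eJ_e(w_{e^-})$. For $0<j\leq\bar j$ solve backwards
$$u'=\tilde a_e\kappa(u)-j\quad\mbox{on }[0,L_e],\qquad u(L_e)=w_{e^+}.$$
The solution stays positive, and $u\leq U:=w_{e^+}+2\bar j$ on $[L_e-2,L_e]$.

Let $0<\delta<U$, and let $m$ be so large that $m\min_{[\delta,U]}\kappa\geq\bar j+U$. On the interval $[\ell_e+1/m,L_e-2]$, whose length is at least one, we have $u'\geq U$ wherever $\delta\leq u\leq U$. Hence $u\leq U$ on this interval and $u(\ell_e+1/m)\leq\delta$. It follows that $u(\ell_e)\leq\delta+\bar j/m$.

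Thus $u$ is bounded independently of $m$, and $u(\ell_e)\to0$. Comparing with (\ref{edge}), we get $u(0)\to J_e^{-1}(j)$. By the intermediate value theorem there is $j_e=J_e(w_{e^-})+o(1)$ for which the solution $u_e$ satisfies $u_e(0)=w_{e^-}$.

Define $w^0=u_e(\eps H_e)$ on $E_e$ and $w^0=w_i$ on the rest of $D_i$. Then $w^0\in H^1(\Omega_m)$, and $\nabla w^0+\kappa(w^0)\nabla V_m$ equals $-\eps j_e\nabla H_e$ on $E_e$ and zero elsewhere. By (\ref{green}),
\begin{equation}\label{res}
\int_{\Omega_m}(\nabla w^0+\kappa(w^0)\nabla V_m)\cdot\nabla\varphi\,dx=\eps\int\varphi\,d\nu,\qquad\nu=\sum_ej_e(\nu_e^--\nu_e^+).
\end{equation}
Observe that $\nu(D_i)=-X_i(z)+o(1)$.

\medskip
{\it Step 4. The correction in the cells.} In each $D_i$ let $\psi\in H^1(D_i)$ be the solution with mean zero of the Neumann problem
$$-\Delta\psi=\nu(D_i)/v_i-\nu.$$
After reflections this is a Poisson equation on a fixed flat torus. By (\ref{harnack}), the measure has bounded densities on finitely many fixed spheres. The Green representation gives $|\psi|\leq C$ in $D_i$, and $|\nabla\psi|\leq C$ within distance $r/2$ of the ports.

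Let $\chi$ be a cutoff on $D_i$ which vanishes within distance $r_m$ of its ports, equals $1$ beyond distance $2r_m$, and is radial in between. We may assume $|\nabla\chi|\leq C/r_m$ and $|\Delta\chi|\leq C/r_m^2$. Extend $\chi\psi$ by zero into the tubes. It satisfies the Neumann condition on $\partial\Omega_m$, and $-\Delta(\chi\psi)=g_m-\nu$. Here $g_m=0$ in the tubes, while in $D_i$
$$g_m=\chi\,\frac{\nu(D_i)}{v_i}-2\nabla\chi\cdot\nabla\psi-\psi\Delta\chi,\qquad\Big\|g_m-\frac{\nu(D_i)}{v_i}\Big\|_{L^1(D_i)}\leq Cr_m^{d-2}=\frac Cm.$$

Put $w=w^0+\eps\chi\psi$ and $y_m=\beta^{-1}(w)$. Since $\nabla V_m=0$ on the support of $\chi$, the correction changes the flux exactly by $\eps\nabla(\chi\psi)$. Together with (\ref{res}) this gives the dilated form of (\ref{adm}).

By (\ref{harnack}), $w=w_i+O(1/m)$ in $D_i$ at distance at least $r_m$ from the ports. On the remaining set, whose volume tends to zero, $w=w^0$ is uniformly bounded and has a positive minimum. So the pair is admissible and has the required limits.

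\section{Splitting and merging of masses}

The content of a vertex in the $n$ scenarios is a {\it packet} $z\in\R_+^n$. A finite list $\z=(z_i)$ of packets has the norm $\|\z\|=\sum_{i,k}|z_i^k|$.

A {\it gate} is a function $P$ on $[0,\infty)$, differentiable at $0$, such that $P(0)=0$ and both $P(t)$ and $t-P(t)$ are nondecreasing. Put $P_v(t)=vP(t/v)$, and let $P_v$ act on packets componentwise. A {\it $P$-circuit} is a finite sequence of the following operations on lists:
\begin{itemize}
\item reorder the list, append a zero packet, or replace two packets by their sum;
\item split a packet $z$ proportionally into $\theta z$ and $(1-\theta)z$, where $0<\theta<1$;
\item split a packet $z$ into $P_v(z)$ and $z-P_v(z)$, where $v>0$.
\end{itemize}
Write $\z\leadsto\z'$ if $\z'$ is a limit of images of $\z$ under $P$-circuits. Circuits are contractions, so this relation is transitive.

\subsection{The lists produced by a nonlinear gate}

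For $S\neq\emptyset$ let $c_S(z)=(\min_{k\in S}z^k-\max_{k\notin S}z^k)^+$, where $\max\emptyset=0$. The {\it layer vector} $c(z)=(c_S(z))_S$ is Lipschitz on $\R_+^n$ and linear on each chamber, and
\begin{equation}\label{layer}
z=\sum_Sc_S(z)\one_S,\qquad\hat f(z)=\sum_Sf(S)c_S(z)=:\langle f,c(z)\rangle.
\end{equation}
For a list put $c(\z)=\sum_ic(z_i)$. For a nonnegative vector $c=(c_S)$ let $[c]$ be the list $(c_S\one_S)_{S\neq\emptyset}$.

\head{Lemma 4.1.}{\it If the gate $P$ is not linear, then $\z\leadsto[c(\z)]\leadsto\z$ for every list $\z$.}

\prf{Proof.}By (\ref{layer}), the second relation needs only proportional splittings and sums. For the first it suffices to treat one packet $z$.

Let $O$ be the union of the rays $\R_+\one_S$. With the Euclidean norm, put
$$\Gamma(\omega)=\sup_{v>0}\big(|P_v(\omega)|+|\omega-P_v(\omega)|-|\omega|\big),\qquad\omega\in\R_+^n.$$
This function is nonnegative, lower semicontinuous and positively homogeneous. A packet $\omega\notin O$ has two components with a ratio $q\in(0,1)$. If $\Gamma(\omega)=0$, then every $P_v(\omega)$ is parallel to $\omega$, so $P(t)/t$ is invariant under $t\mapsto qt$. This forces $P(t)=P'(0)t$, which is excluded. By compactness, for each $\eps>0$ there is $\lambda>0$ such that
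$$\Gamma(\omega)\geq2\lambda|\omega|\quad\mbox{whenever}\quad{\rm dist}(\omega,O)\geq\eps|\omega|.$$

Consider the lists $(\omega_l)$ obtained from $z$ by splittings alone. They satisfy $\sum_l|\omega_l|\leq\sum_kz^k$. Choose one for which $\sum_l|\omega_l|$ is within $\lambda\eps$ of its supremum. Its packets with ${\rm dist}(\omega_l,O)\geq\eps|\omega_l|$ have total norm at most $\eps$, since otherwise splitting them once more would exceed the supremum. Hence there are $t_l\geq0$ and $S_l\neq\emptyset$ with
$$\sum_l|\omega_l-t_l\one_{S_l}|\leq\eps(1+|z|).$$
Splittings preserve the order of the components, so all the $\omega_l$ lie in one chamber. Therefore
$$c_S(z)=\sum_lc_S(\omega_l)=\sum_{S_l=S}t_l+O(\eps).$$
Adding the packets with the same $S_l$ gives $[c(z)]$ up to an error $C\eps$.

\head{Theorem 4.2.}{\it Let $P$ be a nonlinear gate, and let $c^0,c^1\geq0$ satisfy $\langle f,c^1\rangle\leq\langle f,c^0\rangle$ for every submodular $f$. Suppose that for all $k\neq l$ there is a set $S$ with $k\in S$, $l\notin S$ and $c_S^0>0$. Then $[c^0]\leadsto[c^1]$.}

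\prf{Proof.}Let ${\bf e}_S$ be the basis vectors, let ${\bf e}_\emptyset=0$, and put
$$q_{S,S'}={\bf e}_{S\cup S'}+{\bf e}_{S\cap S'}-{\bf e}_S-{\bf e}_{S'}$$
for distinct nonempty $S,S'$. From $[c]$ we may split off $t\one_S$ and $t\one_{S'}$, add them, and apply Lemma 4.1. This gives the move
\begin{equation}\label{move}
[c]\leadsto[c+tq_{S,S'}],\qquad0<t<\min\{c_S,c_{S'}\}.
\end{equation}
Positive coordinates remain positive, and those of $S\cup S'$ and of $S\cap S'$ (if nonempty) become positive. By hypothesis each singleton is an intersection of sets in the support of $c^0$. So finitely many moves lead from $c^0$ to a vector $c^*$ whose coordinates are all positive. For $0<\eps<1$, the same moves with $\eps t$ in place of $t$ lead to $(1-\eps)c^0+\eps c^*$.

A function $f$ is submodular exactly when $\langle f,q_{S,S'}\rangle\leq0$ for all $S,S'$. By Farkas' lemma,
$$c^1-c^0=\sum t_{S,S'}q_{S,S'},\qquad t_{S,S'}\geq0.$$
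On the segment from $(1-\eps)c^0+\eps c^*$ to $(1-\eps)c^1+\eps c^*$ all coordinates are at least $\eps\min_Sc_S^*$. For large $p$ we can therefore traverse it by $p$ rounds of the moves (\ref{move}), with amounts $(1-\eps)t_{S,S'}/p$. Let $\eps\to0$.

\head{Remark 4.1.}The duality between submodular functions and the moves (\ref{move}) is known from the theory of stochastic orders \cite{M}. Robere and Zuiddam \cite{RZ} use it, with auxiliary resources in the role of our $\eps c^*$, for amortized comparator circuits. Lemma 4.1 is what makes these moves available for an arbitrary nonlinear gate.

\subsection{Realization of a circuit by a network}

To a flux law $J$ we associate the gate
\begin{equation}\label{gate}
P(t)=\int_0^t\frac{J(\beta(s))}{\beta(s)+J(\beta(s))}\,ds.
\end{equation}
The integrand has a limit at $0$, and $P$ is linear only if $J$ is.

\head{Lemma 4.3.}{\it Let $P$ be given by (\ref{gate}), let a $P$-circuit map $\z$ to $\z'$, and let $T,\eps>0$. There is a network with disjoint sets of entry and exit vertices, whose volumes may be prescribed, with the following property. Start the $n$ solutions of (\ref{ode}) from $\z$ at the entries and from zero elsewhere. At time $T$ they are within $\eps$ of $\z'$ at the exits and of zero elsewhere.}

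\prf{Proof.}Begin by transferring each entry packet to a new vertex. Then introduce a vertex for each packet created by the circuit, in order of appearance. Transfers and sums use edges with the flux law $w\mapsto w$. A proportional splitting uses two edges with the flux laws $\theta w$ and $(1-\theta)w$. A vertex which is split by $P_v$ receives the volume $v$ and two outgoing edges with the flux laws $J(w)$ and $w$. All the other volumes are free.

Multiply the flux laws leaving vertex $i$ by $\lambda_i=\lambda^{2(N+1-i)}$. Put $t_0=0$, $t_i=\lambda/\lambda_i$, and let $\lambda\to\infty$. We claim that at time $t_i$ the state is, up to $o(1)$, the one obtained by emptying the non-exit vertices among $1,\dots,i$ in turn, as the circuit prescribes.

Assume this for $i-1$, and consider the interval $[t_{i-1},t_i]$. The vertices before $i$ send out a mass $o(1)$. Those after $i$ send out at most $C\lambda_{i+1}t_i=C/\lambda$. If $i$ is not an exit, it is emptied up to $o(1)$, because $\lambda_i(t_i-t_{i-1})\to\infty$. This settles the linear operations. If $i$ is split by $P_v$, the first edge takes the fraction $P_v'(z_i)$ of the outflow. As the total inflow is $o(1)$, in each scenario this edge carries
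$$-\int_{t_{i-1}}^{t_i}P_v'(z_i)\dot z_i\,dt+o(1)=P_v(z_i(t_{i-1}))+o(1).$$
The claim follows. After the time $t_N=1/\lambda<T$ only a mass $o(1)$ can move.

\section{The reachable set for problem ${\bf (P)}$}

\head{Theorem 5.1.}{\it Let $d\geq3$, $T>0$, and assume (H1)--(H3). Below, $b$ and $\Psi$ are considered on $[0,\infty)$.
\begin{itemize}
\item[(i)] In all cases ${\cal B}\subset{\cal R}\subset{\cal R}_{pc}\subset{\cal S}$.
\item[(ii)] If $b/\Psi$ is not constant, then ${\cal R}={\cal R}_{pc}={\cal S}$.
\item[(iii)] If $b$ and $\Psi$ are both constant, then ${\cal R}={\cal R}_{pc}={\cal B}$.
\item[(iv)] If $b/\Psi$ is constant and $\Psi$ is not, then ${\cal R}_{pc}={\cal S}$.
\end{itemize}}

\prf{Proof.}{\it Step 1. The necessary conditions.} The functional ${\cal E}_\Phi$ is narrowly lower semicontinuous, being the supremum of $\int\varphi\cdot d\mu$ over all continuous $\varphi:\R^d\to\partial\Phi(0)$. So Theorem 2.3 gives ${\cal R}_{pc}\subset{\cal S}$.

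In case (iii) the nonnegative solutions are given by a linear, positive, mass preserving operator $U$. Since $\Phi$ is a countable supremum of linear forms, $\Phi(U\rho_0)\leq U\Phi(\rho_0)$. Hence ${\cal R}_{pc}\subset{\cal B}$.

\medskip
{\it Step 2. Discretization.} For a finite Borel partition $(E_l)$, Jensen's inequality gives $\sum_l\Phi(\mu(E_l))\leq{\cal E}_\Phi(\mu)$. The finitely supported elements are therefore dense in ${\cal S}$ and in ${\cal B}$. Since ${\cal R}$ and ${\cal R}_{pc}$ are closed, we need only reach targets
$$\mu=\sum_lz_l'\delta_{x_l},$$
with distinct points $x_l$ and a finite list $\z'=(z_l')$.

Fix $0<\eps<1$. Choose finitely many disjoint open cubes $Q_i$, whose closures avoid the points $x_l$, such that the packets $z_i=\int_{Q_i}\rho_0\,dx$ satisfy
\begin{equation}\label{step}
\Big\|\rho_0-\sum_i\frac{z_i}{|Q_i|}\one_{Q_i}\Big\|_{L^1}\leq\eps.
\end{equation}
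From now on $C$ depends only on $n$.

\medskip
{\it Step 3. A circuit which takes $\z=(z_i)$ within $C\eps$ of $\z'$.} Suppose first that $\mu\in{\cal S}$ and that $P$ is a nonlinear gate. Put $c^0=\int c(\rho_0(x))dx$. For $k\neq l$, (H3) gives
$$\sum_{S\ni k,\ S\not\ni l}c_S^0=\int(\rho_0^k-\rho_0^l)^+dx>0.$$
By (\ref{layer}), Theorem 4.2 and Lemma 4.1, we have $[c^0]\leadsto[c(\z')]\leadsto\z'$. Also $\z\leadsto[c(\z)]$, and $\|[c(\z)]-[c^0]\|\leq C\eps$ by (\ref{step}). Since circuits are contractions, the required $P$-circuit exists.

Suppose next that $\mu\in{\cal B}$. We use the separation argument behind Blackwell's theorem. The lists $(\int\varphi_l\rho_0\,dx)_l$, with measurable $\varphi_l\geq0$ and $\sum_l\varphi_l=1$, form a compact convex set. Its support function at $(\xi_l)$ is ${\cal E}_\Phi(\rho_0)$, where $\Phi(z)=\max_l\xi_l\cdot z$. Since
$$\sum_l\xi_l\cdot z_l'\leq{\cal E}_\Phi(\mu)\leq{\cal E}_\Phi(\rho_0),$$
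the list $\z'$ belongs to this set. Split $z_i$ in the proportions $|Q_i|^{-1}\int_{Q_i}\varphi_l$, and add the pieces with the same $l$. By (\ref{step}) the result is within $C\eps$ of $\z'$. No nonlinear gate has been used.

\medskip
{\it Step 4. Proof of (i), (ii) and (iii).} In case (ii), Lemma 3.1 and (\ref{gate}) supply the nonlinear gate. For $\mu\in{\cal B}$ any flux law will do.

Assign to the entries the cubes $Q_i$ and the volumes $(1-\eps)|Q_i|$. Assign to the exits cubes of diameter at most $\eps$ centered at the points $x_l$, disjoint from each other and from the $Q_i$, and any smaller volumes. Take the network of Lemma 4.3, and place the cubes of its other vertices far away.

By (\ref{step}), $\|\rho_0-\iota_m\z\|_{L^1}\leq C\eps$ for all $m$, where $\z$ is placed at the entries. Theorem 3.2 and the contraction property give $m$ and $\zeta\in{\cal M}_\infty$ with
$$\big\|(\rho^{\zeta,k}(T))_k-\iota_m\z'\big\|_{L^1}\leq C\eps,$$
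where $\z'$ is placed at the exits. The function $\iota_m\z'$ carries the mass $z_l'$ within distance $\eps$ of $x_l$. Letting $\eps\to0$ we obtain $\mu\in{\cal R}$. Together with Step 1 this proves (i), (ii) and (iii).

\medskip
{\it Step 5. Proof of (iv).} Let $P(t)$ be the value at time $\tau$ of the solution to $\dot z=-\beta(z)$, $z(0)=t$. It is a gate, because $0<P'<1$. Its derivative with respect to $\tau$ at $\tau=0$ is $-\beta$, so it is nonlinear for some $\tau>0$. Take the $P$-circuit of Step 3.

Before each splitting by $P_v$, and at the end, transfer the packets concerned to fresh vertices of the required volumes. Perform the operations one at a time, on consecutive intervals of equal length $T'$. A single edge with the flux law $v\tau w/T'$, from a vertex of volume $v$ to an empty vertex, realizes the splitting by $P_v$ exactly. Transfers, sums and proportional splittings are realized with any accuracy by edges with large linear flux laws.

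Each interval now has its own network, but the vertices, volumes and cubes are common to all. Apply Theorem 3.2 on each interval with the same large $m$. By the contraction property the errors add up, and we conclude as in Step 4.

\section{Final comments}

\head{Remark 6.1.}For $n=2$ every $\hat f$ is a linear form plus a nonnegative multiple of $|z^1-z^2|$. In case (ii), therefore, $(P)$ is solvable if and only if
$$|\mu^1-\mu^2|(\R^d)\leq\|\rho_0^1-\rho_0^2\|_{L^1}=:2\theta.$$
For instance, for distinct points $x_0,x_1,x_2$ the targets $\mu^k=(1-\theta)\delta_{x_0}+\theta\delta_{x_k}$ are reachable. If $\rho_0^2>0$ everywhere, they are not reachable for the linear equation, as $\Phi(z)=(z^1-\lambda z^2)^+$ shows for large $\lambda$.

\head{Remark 6.2.}For $n=4$ let $f(\emptyset)=f(\{1,2,3,4\})=0$, $f(\{1,2\})=2$, and $f=1$ otherwise. For incomparable $S,S'$ we have $f(S\cup S')+f(S\cap S')\leq2\leq f(S)+f(S')$, so $f$ is submodular. By Theorem 2.3,
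\begin{equation}\label{four}
\int_{\R^d}\Big[\max_k\rho^k-\min_k\rho^k+\big(\min\{\rho^1,\rho^2\}-\max\{\rho^3,\rho^4\}\big)^+\Big]dx
\end{equation}
is nonincreasing along any four solutions with the same input. This does not follow from the preservation of order and mass. The example below is adapted from the work of \v{Z}ivn\'y, Cohen and Jeavons \cite{ZCJ} on submodular functions which cannot be expressed by cuts.

For $Y\subset\{1,\dots,5\}$ put $\vartheta(Y)=\{1,\dots,|Y|\}$, with the following exceptions (sets are written as words):
$$3,\,4\mapsto2;\qquad12\mapsto13;\qquad34\mapsto23;\qquad135\mapsto124;\qquad245\mapsto125;\qquad1245,\,2345\mapsto1235.$$
This map preserves inclusion and cardinality. Let $E_1,\dots,E_7$ be disjoint unit cubes. For $0\leq\rho\in L^1$ let $\Theta\rho=\rho$ outside $E_1\cup\dots\cup E_5$, and
$$\Theta\rho=\Big|\Big\{r>0;\ i\in\vartheta\big(\{l\leq5;\ \textstyle\int_{E_l}\rho>r\}\big)\Big\}\Big|\quad\mbox{on }E_i,\ i\leq5.$$
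Then $\Theta$ preserves order and mass, and so it is an $L^1$ contraction \cite{CT}. It sends the uniform probability densities on the unions of cubes $126$, $347$, $135$, $245$ to those on $136$, $237$, $124$, $125$. The value of (\ref{four}) rises from $7/3$ to $8/3$. Thus no sequence of inputs can imitate $\Theta$.

\head{Remark 6.3.}Consider the optimal control problem of \cite{A} with $n$ scenarios and with terminal costs $G_T^k\in C_b(\R^d)$ only. In case (ii) its value over ${\cal M}_\infty$ is given by a finite linear program:
$$\inf_{\zeta\in{\cal M}_\infty}\sum_k\int_{\R^d}G_T^k\rho^{\zeta,k}(T)dx=\min_c\sum_Sc_S\inf_{x\in\R^d}\sum_{k\in S}G_T^k(x).$$
The minimum is over all $c\geq0$ with $\langle f,c\rangle\leq\int\hat f(\rho_0)dx$ for every submodular $f$. The inequality $\geq$ follows from (\ref{layer}) and Theorem 2.3. For the converse, apply Theorem 5.1 to $\mu=\sum_Sc_S\one_S\delta_{x_S}$, with almost minimizing points $x_S$.

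\head{Remark 6.4.}One case is not settled. If $b/\Psi$ is constant and $\Psi$ is not, all flux laws are linear, and for time-independent inputs we have proved only ${\cal B}\subset{\cal R}\subset{\cal S}$. The construction also gives no estimate for the size or the support of $\zeta$ in terms of the accuracy. It uses $d\geq3$ in an essential way, to keep the tubes disjoint.

\end{document}
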